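\documentclass{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\newcommand*{\normally}{\mathrel{|\!\!\sim}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\Sets}{\mathcal{S}}
\newcommand{\ER}{\exists\mathbb{R}}
\newcommand{\NP}{\mathrm{NP}}

\title{Which versions of transitivity are probabilistically informative?\\
Universality and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We ask which side premises make Transitivity probabilistically informative, in the sense that some coherent assessment on the premises excludes some probability for the conclusion. We prove a universality theorem: every subset of $[0,1]^d$ defined by strict polynomial inequalities with integer coefficients is, for suitable side premises, exactly the set of values of $d$ of them that can be completed to an informative assessment. We deduce that informativeness is complete for the existential theory of the reals ($\ER$) when events are given by a truth table, and for $\ER$ with an NP oracle when they are given by formulas. In contrast, if all conditionals link logically independent terms, and the premises contain a chain from the antecedent of the conclusion to its consequent, then informativeness coincides with p-validity and is decidable in linear time.
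\end{abstract}

\section{Motivation and outline}

Probability logic divides argument forms into informative ones, whose premise probabilities can constrain the conclusion, and non-informative ones \cite{pfeifer06}. Transitivity, the inference from $C|B$ and $B|A$ to $C|A$, is of the second kind. Gilio, Pfeifer and Sanfilippo \cite{gps15} showed that it becomes informative when $A|(A\vee B)$ or $A|B$ is added, and they read the added premise as an existential import. Similar repairs have since been found for the Aristotelian syllogisms \cite{pfeifer24} and for Contraposition \cite{castronovo26}. These works treat one form at a time. In \cite{gps15}, non-informativeness is established by checking the assessments with values $0$ and $1$, a test which is complete when every assessment on the premises is coherent \cite[Theorem~7]{gilio98}. One may hope for a test of this kind that classifies all versions of Transitivity, or all argument forms.

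We show that no finite set of test values can do this, and we determine the exact complexity of the classification. An argument form contains no numbers, yet recognizing the informative ones is as hard as solving arbitrary systems of real polynomial inequalities. The neighbouring problems are linear or combinatorial. For a \emph{given} assessment, the bounds on the conclusion come from linear programming \cite{biazzo00,biazzo05}, and entailment between defaults is in coNP \cite{lehmann92}. The closest earlier results are the $\ER$-completeness theorems for languages that compare conditional probabilities \cite{ibeling23,mosse21}. There the input can assert that two conditional probabilities are equal. Here it can assert nothing about their values, since the premises range over all coherent assessments. Our construction therefore computes with the \emph{difference} of two distributions that are compatible with the same assessment.

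We first recall coherence and define informativeness (Sect.~\ref{SEC:PRE}). We then show that side premises which do not involve $C$ act only through existential import, and we classify the informative chains of terms (Sect.~\ref{SEC:IMP}). Sect.~\ref{SEC:ENC} encodes polynomials by side premises (Theorem~\ref{THM:ENC}). From this encoding we obtain the universality theorem (Theorem~\ref{THM:UNI}) and the two completeness theorems (Sect.~\ref{SEC:UNI}).

\section{Coherent assessments and informativeness}
\label{SEC:PRE}

Events are subsets of a finite set $\Omega$ of worlds, and $EH$ stands for $E\cap H$. The conditional event $E|H$, where $H\neq\emptyset$, is true on $EH$, false on $\neg EH$, and void elsewhere. For $\nu\in\mathbb{R}^\Omega$ we put $\nu(E)=\sum_{\omega\in E}\nu(\omega)$. A \emph{measure} is a nonnegative vector, and $\delta_\omega$ is the unit mass at $\omega$. Vectors on a subset of $\Omega$ are extended by zero.

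Let $\PP=(p_1,\ldots,p_n)\in[0,1]^n$ be an assessment on $\F=(E_1|H_1,\ldots,E_n|H_n)$, and put $H_J=\bigcup_{j\in J}H_j$. A \emph{Dutch book} consists of a non-empty $J\subseteq\{1,\ldots,n\}$ and real stakes $s_j$ such that the gain $\sum_{j\in J}s_jH_j(E_j-p_j)$ is negative throughout $H_J$; here events are identified with their indicators. The assessment is \emph{coherent} if it admits no Dutch book.

\begin{definition}
A vector $\nu\in\mathbb{R}^\Omega$ is \emph{balanced} for $J$ if $\nu(E_jH_j)=p_j\,\nu(H_j)$ for all $j\in J$.
\end{definition}

We use the following standard facts (see \cite{biazzo00,coletti02,gilio13} and \cite[Sect.~2]{pfeifer24}).
\begin{description}
\item[(F1)] $\PP$ is coherent if and only if, for every non-empty $J$, some measure $\lambda$ with $\lambda(H_J)>0$ is balanced for $J$.
\item[(F2)] The coherent extensions of a coherent assessment to one more conditional event form a non-empty closed interval. Coherent assessments obey the sum and product rules of conditional probability.
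\item[(F3)] If $E_1H_1\subseteq E_2H_2$ and $\neg E_2H_2\subseteq\neg E_1H_1$ (Goodman--Nguyen inclusion), then coherence implies $p_1\leq p_2$.
\end{description}
By (F1), a measure that is positive on every $H_j$ induces a coherent assessment. Coherence is unaffected by merging or splitting worlds that the events do not distinguish.

\begin{definition}[cf.~\cite{pfeifer06}]
An \emph{argument form} consists of a family $\F$ of premises and a conclusion $E_0|H_0$. A coherent assessment on $\F$ is \emph{informative} if its interval $[z',z'']$ of coherent extensions to $E_0|H_0$ differs from $[0,1]$. The form is \emph{informative} if it has an informative assessment.
\end{definition}

The defaults $H_j\normally E_j$ \emph{p-entail} $H_0\normally E_0$, and the form is \emph{p-valid}, if $(1,\ldots,1)$ is coherent on $\F$ and has $[z',z'']=[1,1]$.

\begin{definition}
A \emph{transitivity pattern} is an argument form with premises $(\G,C|B,B|A)$ and conclusion $C|A$, where $A,B,C$ are logically independent and the family $\G$ of \emph{side premises} does not involve $C$. The latter means that each atom of the algebra generated by $A$, $B$ and the events in $\G$ is compatible both with $C$ and with $\neg C$.
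\end{definition}

The events in $\G$ may have logical relations with each other and with $A$ and $B$. The versions of Weak Transitivity in \cite{gps15} have the single side premise $A|(A\vee B)$ or $A|B$.

\section{Existential import and chains of terms}
\label{SEC:IMP}

All transitivity patterns share one propagation rule. For a known value of $p(A|B)$, its bounds are familiar from the quantified syllogism (see \cite{dubois93}).

\begin{theorem}\label{THM:PROP}
In a transitivity pattern, let $(\PP,y)$ be coherent on $(\G,B|A)$, and let $t'$ be its least coherent extension to $A|B$. Then every $x=p(C|B)\in[0,1]$ is a coherent extension. The interval for $C|A$ determined by $(\PP,x,y)$ is $[0,1]$ if $t'=0$, and otherwise has endpoints
\[
z'=y\max\Big\{0,\,1-\frac{1-x}{t'}\Big\},\qquad
z''=1-y+y\min\Big\{1,\,\frac{x}{t'}\Big\}.
\]
\end{theorem}
\begin{proof}
We claim that $(\PP,x,y,z)$ is coherent if and only if there are a coherent extension $t=p(A|B)$ of $(\PP,y)$ and $\alpha,\beta,\gamma\in[0,1]$ with
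\begin{equation}\label{EQ:TOT}
x=t\alpha+(1-t)\beta,\qquad z=y\alpha+(1-y)\gamma .
\end{equation}
Necessity follows from (F2), on extending the assessment to $t=p(A|B)$, $\alpha=p(C|AB)$, $\beta=p(C|\neg AB)$ and $\gamma=p(C|A\neg B)$.

For sufficiency, take a non-empty subfamily of $(\G,C|B,B|A,C|A)$. Replace $C|B$ by $A|B$ and $C|A$ by $B|A$, which leaves the antecedents unchanged. By (F1), the new subfamily has a balanced measure on the atoms of the algebra without $C$. Give to $C$ the fraction $\alpha$, $\beta$ or $\gamma$ of the mass of each atom, according as the atom lies in $AB$, $\neg AB$ or $\neg B$. By (\ref{EQ:TOT}), the result is a measure as required by (F1) for the original subfamily. This proves the claim.

The first equation in (\ref{EQ:TOT}) allows every $\alpha\in[0,1]$ if $t=0$. If $t>0$, it allows exactly the $\alpha$ between $\max\{0,1-(1-x)/t\}$ and $\min\{1,x/t\}$. These intervals contain $x$ and shrink as $t$ grows, so their union is the interval for $t'$. Letting $\gamma$ range over $[0,1]$ gives the bounds. \qed
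\end{proof}

\begin{remark}
For $\G=(A|(A\vee B))$ with value $t>0$, and $y>0$, we have $t'=ty/(ty+1-t)$ and recover the bounds of \cite[Theorem~3]{gps15}. In general, the existential import $p(A|B)>0$ of \cite{gps15} is necessary: an assessment that does not force it is non-informative.
\end{remark}

\begin{lemma}\label{LEM:ZERO}
In Theorem~\ref{THM:PROP}, suppose that all antecedents in $\G$ are contained in $B$. Then $t'=0$ if and only if some nonzero measure supported on $\neg AB$ is balanced for $\G$.
\end{lemma}
\begin{proof}
If $t'=0$, apply (F1) to $(\PP,0)$ on $(\G,A|B)$ and restrict the measure to $B$. Conversely, such a measure verifies (F1) for $(\PP,y,0)$ on every subfamily of $(\G,B|A,A|B)$ that contains $A|B$. The other subfamilies are covered by the coherence of $(\PP,y)$. \qed
\end{proof}

\begin{example}
Let $A,B,C,D$ be logically independent, and let the side premises be $(\neg A\wedge D)|B$ and $A|(B\wedge(A\vee D))$. The assessment $(1,1)$ on them is incoherent. For $(0,0)$ and $(0,1)$, a unit mass in $\neg A\wedge B\wedge\neg D$ is balanced. For $(1,0)$, a unit mass in $\neg A\wedge B\wedge D$ is balanced. Hence no assessment with values in $\{0,1\}$ is informative. However, $(1/3,1/2)$ forces $p(A|B)=1/3$, and together with $x=y=1$ it forces $p(C|A)=1$.
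\end{example}

This cannot happen for chains of conditionals between logically independent terms, even if the additional premises mention the last term. The next result shows that the Loop rule of \cite{klm90} is then the only source of informativeness.

\begin{theorem}\label{THM:CHAIN}
Let $A_1,\ldots,A_m$ be logically independent, $m\geq2$, and let $\Gamma$ be a directed graph without loops on $\{1,\ldots,m\}$ in which $m$ is reachable from $1$. Take a premise $A_v|A_u$ for each arc $u\to v$, and the conclusion $A_m|A_1$. Let $K$ be the strongly connected component of $1$. The following are equivalent, and decidable in linear time:
(i)~the form is informative; (ii)~some arc $u\to m$ has $u\in K$; (iii)~the form is p-valid.
\end{theorem}
\begin{proof}
Strong components are computable in linear time, and (iii) implies (i).

(ii)$\Rightarrow$(iii). The world in which all terms are true shows that $(1,\ldots,1)$ is coherent. Given a coherent extension $z$, apply (F1) to the conclusion together with the arcs whose tail is in $K$. We get $\lambda(A_u\neg A_v)=0$ for each of these arcs. So the events $A_k$, $k\in K$, coincide up to null sets, have positive mass, and are contained in $A_m$ up to a null set. Hence $z=1$.

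(i)$\Rightarrow$(ii). Suppose that (ii) fails; in particular $m\notin K$. Let $\PP$ be coherent and $z\in\{0,1\}$. We verify (F1) for $(\PP,z)$, regarding the conclusion as a new arc $1\to m$, which does not change reachability. Let $J$ be a non-empty set of arcs. Among the strong components containing a tail of $J$, choose one, $K'$, from which none of the others is reachable. Let $J'$ consist of the arcs of $J$ with tail in $K'$.

A measure as in (F1) exists for $J'$. This is clear if $J'$ omits the new arc. Otherwise $K'=K$, and $A_m$ occurs in no other arc of $J'$. Take a measure for those other arcs, or a unit mass in $A_1$ if there are none, and reset the truth value of $A_m$ to $z$ in every world.

Finally, reset $A_v$ to false for every tail $v\notin K'$ of $J$. By the choice of $K'$, no such $v$ is an endpoint of an arc in $J'$. So the conditions for $J'$ are preserved, and the equations for $J\setminus J'$ become $0=0$. Thus both $0$ and $1$ are coherent extensions of $\PP$. \qed
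\end{proof}

\section{Weak Transitivity: Encoding of polynomials}
\label{SEC:ENC}

By Lemma~\ref{LEM:ZERO}, existential import fails whenever the mass of $AB$ can be moved into $\neg AB$ without disturbing balance. We construct side premises for which this move is possible if a prescribed polynomial is nonpositive, and can be prevented if it is positive. We first reduce linear equations to equations with coefficients $0$ and $1$, by a routine simulation of binary arithmetic.

\begin{lemma}\label{LEM:LIN}
Given a system of linear equations with rational coefficients and constant terms in unknowns $q(v)$, $v\in V_0$, one can construct in polynomial time a set $V_1\supseteq V_0$ and a family $\Sets$ of subsets covering $V_1$ such that:
\begin{enumerate}
\item[(i)] every $q\in\mathbb{R}^{V_1}$ with $q(S)=1$ for all $S\in\Sets$ solves the system;
\item[(ii)] every solution in $[0,1]^{V_0}$ extends to such a $q$ in $[0,1]^{V_1}$.
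\end{enumerate}
\end{lemma}
\begin{proof}
Each of the following operations adds fresh elements whose values are forced, and which lie in $[0,1]$ whenever the old values do.
\begin{itemize}
\item The set $\{n\}$ forces $q(n)=1$.
\item The set $\{v,\bar v\}$ forces $q(\bar v)=1-q(v)$.
\item The sets $\{n_1,n_2,\bar v\}$, $\{n_1,n_3\}$, $\{n_2,n_3\}$ force $q(n_1)=q(n_2)=q(v)/2$.
\item If $n_u,n_v$ are fresh halves of $u,v$, then $\{n_u,n_v,n\}$ forces $q(\bar n)=(q(u)+q(v))/2$.
\end{itemize}
Clear denominators and rearrange each equation so that both sides are sums of terms $2^ia$, where $0\leq i\leq m$ and $a$ is an unknown, $1$ or $0$. Pad both sides to $2^{m'}$ terms; $m$ and $2^{m'}$ are polynomially bounded. Repeated halving produces $2^{i-m}a$, and a binary tree of means then produces each side divided by $2^{m+m'}$. If $u$ and $v$ carry these two values, the set $\{u,\bar v\}$ expresses the equation. To cover $V_1$, also give every element of $V_0$ a complement. \qed
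\end{proof}

\paragraph{Construction of the pattern.}~\\
\emph{Input.} A \emph{literal} $\ell$ is one of the polynomials $\xi_k$ or $1-\xi_k$, $k=1,\ldots,d$, and $\bar\ell=1-\ell$. Let $M_1,\ldots,M_R$ be non-empty ordered products of literals. We index their factors by $j=1,\ldots,N$, write $\ell_j$ for the literal at place $j$, and write $j\in M_r$ if this place belongs to $M_r$.

Fix $L\geq1$. A \emph{label} is a string $b\in\{0,1\}^I$, where the finite set $I$ contains the pairs $(r,k)$ with $0\leq r\leq R$ and $0\leq k<L$, and possibly other positions. It determines the polynomial
\begin{equation}\label{EQ:FB}
f_b(\xi)=\sum_{r=1}^Rc_r(b)M_r(\xi)-c_0(b),\qquad c_r(b)=\sum_{k=0}^{L-1}2^k\,b_{(r,k)} .
\end{equation}
Let $W$ be a non-empty finite set of \emph{special worlds}, each with a label $b(w)$, and let $W_A\subseteq W$. A label is \emph{pure} if some special world carries it and all special worlds carrying it lie in $W_A$. Except in Theorem~\ref{THM:FORM}, we only need the case $W=W_A=\{w\}$.

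\smallskip\noindent
\emph{Step 1: linear equations.} Let $V_0$ consist of distinct elements $a_\ell,e_\ell$ for each literal, $u_j,v_j$ for each place, $g_i,g_i'$ for each $i\in I$, and two more elements $h$ and $o$. Put
\[
T_\ell=\{a_\ell,e_\ell\}\cup\{u_j:\ell_j=\ell\},\qquad
D_j=\{a_{\ell_j},u_j,v_j,h\}\cup T_{\bar\ell_j},\qquad
\eta=\frac1{2^{L+2}N}.
\]
Abbreviate $\hat c_r=\sum_k2^kq(g_{(r,k)})$. Let $j^-$ be the place preceding $j$ in its product, and let $j(r)$ be the last place of $M_r$. Consider the system
\begin{align}
&q(a_\ell)=0,\qquad q(T_\ell)+q(T_{\bar\ell})=\tfrac14,\qquad q(h)=\tfrac12,\label{EQ:L1}\\
&q(D_j)-1=\begin{cases}\eta\,\hat c_r,&\text{if $j$ is the first place of $M_r$},\\
q(u_{j^-}),&\text{otherwise},\end{cases}\label{EQ:L2}\\
&q(o)=\eta\,\hat c_0-\textstyle\sum_{r=1}^Rq(u_{j(r)}).\label{EQ:L3}
\end{align}
Lemma~\ref{LEM:LIN} turns it into a set $V_1$ and a family $\Sets$. Add one element $\rho$, and put $V=V_1\cup\{\rho\}$. This takes time polynomial in $d$, $N$ and $|I|$.

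\smallskip\noindent
\emph{Step 2: events.} Take the disjoint union of $V$, $W$ and $\{\omega_1,\omega_2,\omega_3\}$ as the set of worlds, and put
\[
B=V\cup W\cup\{\omega_1\},\qquad A=W_A\cup\{\omega_1,\omega_2\}.
\]
The three extra worlds make $A$ and $B$ logically independent. We obtain $C$ by splitting every world into two; in view of Theorem~\ref{THM:PROP}, this splitting can be ignored below.

\smallskip\noindent
\emph{Step 3: side premises.} The \emph{gauge sets} are the sets $S\cup W$, for $S\in\Sets$, and the sets
\[
\{g_i\}\cup\{w\in W:b_i(w)=1\},\qquad \{g_i'\}\cup\{w\in W:b_i(w)=0\},\qquad i\in I .
\]
They cover $V_1\cup W$ and omit $\rho$. The family $\G$ is given in Table~\ref{TAB:G}. All its antecedents lie in $V\cup W\subseteq B$, and it does not distinguish special worlds with the same label.

\begin{table}[!ht]
\centering
\begin{tabular}{l@{\qquad}l@{\qquad}l}\hline
Side premise & True on & False on\\ \hline
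$X_k$, for $k=1,\ldots,d$ & $T_{\xi_k}$ & $T_{1-\xi_k}$\\
$Y_j$, for $j=1,\ldots,N$ & $\{a_{\ell_j},u_j\}$ & $T_{\bar\ell_j}\cup\{v_j,h\}\cup W$\\
one for each gauge set $Z$ & $Z$ & $\{\rho\}$\\ \hline
\end{tabular}
\smallskip
\caption{The family $\G$. The antecedent of $Y_j$ is $D_j\cup W$.}
\label{TAB:G}
\end{table}

\paragraph{Imitation of a special world.}~\\
Let $\PP$ be an assessment on $\G$, with values $\xi_k$ on $X_k$ and $p_j$ on $Y_j$. We say that $q\in\mathbb{R}^V$ \emph{imitates} $w\in W$ if the vector $\nu=q-\delta_w$ satisfies $\nu(\rho)=0$, satisfies $\nu(Z)=0$ for all gauge sets $Z$, and is balanced for all $X_k$ and $Y_j$. Such a $\nu$ is balanced for the whole of $\G$, whatever the values of the gauge premises may be.

\begin{lemma}\label{LEM:IMI}
Let $w\in W$ have label $b$.
\begin{enumerate}
\item[(i)] If $q$ imitates $w$, then
\begin{equation}\label{EQ:OUT}
q(o)=\eta\Big(c_0(b)-\sum_{r=1}^Rc_r(b)\prod_{j\in M_r}p_j\Big).
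\end{equation}
\item[(ii)] If $\PP$ is coherent and $f_b(\xi)\leq0$, then some nonzero measure imitates $w$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $j\in M_r$, let $s_j$ be $\eta\,c_r(b)$ times the product of the $p_i$ over the places $i\in M_r$ before $j$. Then $s_j\geq0$ and $\sum_js_j\leq N\eta2^L=1/4$.

(i) The gauge sets give $q(g_i)=b_i$ for $i\in I$, and $q(S)=1$ for $S\in\Sets$. Hence (\ref{EQ:L1})--(\ref{EQ:L3}) hold, with $\hat c_r=c_r(b)$. As $q(a_{\ell_j})=0$, balance for $Y_j$ reads $q(u_j)=p_j(q(D_j)-1)$. By (\ref{EQ:L2}) and induction along each product, $q(u_j)=p_js_j$. Now (\ref{EQ:L3}) gives (\ref{EQ:OUT}).

(ii) The true set of $Y_j$ is contained in $T_{\ell_j}$, and its false set contains $T_{\bar\ell_j}$. Comparing $Y_j$ with the corresponding $X_k$, or with its negation, we get from (F3)
\begin{equation}\label{EQ:GN}
p_j\leq\ell_j(\xi).
\end{equation}
Define $q(o)$ by (\ref{EQ:OUT}), and put
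\begin{gather*}
q(a_\ell)=0,\quad q(h)=\tfrac12,\quad q(g_i)=b_i,\quad q(g_i')=1-b_i,\quad q(u_j)=p_js_j,\\
q(e_\ell)=\tfrac14\ell(\xi)-\sum_{j:\,\ell_j=\ell}p_js_j,\qquad
q(v_j)=\tfrac12+(1-p_j)s_j-\tfrac14\bar\ell_j(\xi).
\end{gather*}
All these values lie in $[0,1]$. Indeed, $1/4\leq q(v_j)\leq3/4$, and (\ref{EQ:GN}) gives
\[
\tfrac14\geq q(e_\ell)\geq\ell(\xi)\Big(\tfrac14-\sum_js_j\Big)\geq0,\qquad
\tfrac14\geq q(o)\geq-\eta f_b(\xi)\geq0 .
\]
Moreover, $q(T_\ell)=\ell(\xi)/4$ and $q(D_j)=1+s_j$. So $q$ solves (\ref{EQ:L1})--(\ref{EQ:L3}), and $q-\delta_w$ is balanced for all $X_k$ and $Y_j$. Extend $q$ to $V_1$ by Lemma~\ref{LEM:LIN}(ii), and put $q(\rho)=0$. Then $q-\delta_w$ has total mass zero on every gauge set, so $q$ imitates $w$. \qed
\end{proof}

\paragraph{The bounds on the conclusion.}~\\
Fix $\xi\in[0,1]^d$. There are two possibilities.

\smallskip\noindent
\emph{Case (i): $f_b(\xi)\leq0$ for every pure label $b$.} Let $(\PP,x,y)$ be any coherent assessment with values $\xi$ on $X_1,\ldots,X_d$. By (F1), some nonzero measure $\lambda$ on $V\cup W$ is balanced for $\G$. We remove the mass of each $w\in W_A$. If its label is pure, we replace $\lambda(w)\delta_w$ by $\lambda(w)q$, with $q$ from Lemma~\ref{LEM:IMI}(ii). Otherwise we move the mass to a world of $W\setminus W_A$ with the same label. The result is a nonzero balanced measure supported on $\neg AB$. By Lemma~\ref{LEM:ZERO} we have $t'=0$, and Theorem~\ref{THM:PROP} gives $[z',z'']=[0,1]$.

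\smallskip\noindent
\emph{Case (ii): $f_b(\xi)>0$ for some pure label $b$.} Choose $w\in W_A$ with this label. By continuity, there is $\varepsilon>0$ such that the numbers $p_j=\ell_j(\xi)/(1+\varepsilon)$ satisfy
\begin{equation}\label{EQ:EPS}
\sum_{r=1}^Rc_r(b)\prod_{j\in M_r}p_j>c_0(b).
\end{equation}
Consider the measure
\[
\mu=\delta_\rho+\varepsilon\,\delta_w+\sum_\ell\ell(\xi)\,\delta_{a_\ell}.
\]
It is positive on $A$ and on every antecedent in $\G$, so it induces a coherent assessment $(\PP,y)$ on $(\G,B|A)$. The values are $\xi_k$ on $X_k$, $p_j$ on $Y_j$, and $y=1$.

Suppose that a nonzero measure $\lambda$ supported on $\neg AB$ is balanced for $\G$. The gauge premises say that
\begin{equation}\label{EQ:GAUGE}
\lambda(Z)=\mu(Z)\,\lambda(\rho)\qquad\text{for every gauge set }Z.
\end{equation}
Special worlds with label $b$ lie in $A$, so they have no $\lambda$-mass. Every other special world differs from $b$ at some position, and hence lies in a gauge set with $\mu(Z)=0$. Thus $\lambda(W)=0$. Since the gauge sets cover $V\setminus\{\rho\}$ and $\lambda\neq0$, (\ref{EQ:GAUGE}) implies $\lambda(\rho)>0$, and we rescale so that $\lambda(\rho)=1$.

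Let $q$ be the restriction of $(\lambda-\mu)/\varepsilon$ to $V$. Then $q-\delta_w=(\lambda-\mu)/\varepsilon$. This vector is balanced, vanishes at $\rho$, and has total mass zero on every gauge set by (\ref{EQ:GAUGE}). So $q$ imitates $w$, and (\ref{EQ:OUT}) and (\ref{EQ:EPS}) give $q(o)<0$. But $q(o)=\lambda(o)/\varepsilon\geq0$, a contradiction. Hence $t'>0$ by Lemma~\ref{LEM:ZERO}. For $x=1$, Theorem~\ref{THM:PROP} gives $[z',z'']=[1,1]$.

\smallskip
The two cases establish the next theorem.

\begin{theorem}\label{THM:ENC}
Consider the transitivity pattern constructed above, and let $\xi\in[0,1]^d$.
\begin{enumerate}
\item[(i)] If $f_b(\xi)\leq0$ for all pure labels $b$, then every coherent assessment on the premises with values $\xi$ on $X_1,\ldots,X_d$ has $[z',z'']=[0,1]$.
\item[(ii)] Otherwise, some such assessment has $[z',z'']=[1,1]$.
\end{enumerate}
\end{theorem}

\section{Universality and complexity of informativeness}
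\label{SEC:UNI}

Polynomials are written as sums of monomials, with coefficients in binary and exponents in unary. The \emph{truth table} of an argument form lists its worlds, with the truth values of all its events.

\begin{theorem}\label{THM:UNI}
Let $d\geq1$, let $\varphi_{ij}$ be polynomials with integer coefficients, and let
\[
U=\bigcup_{i=1}^m\big\{\xi\in[0,1]^d:\varphi_{i1}(\xi)>0,\ldots,\varphi_{ik}(\xi)>0\big\}.
\]
One can construct in polynomial time the truth table of a transitivity pattern, with $d$ distinguished side premises $X_1,\ldots,X_d$, such that for every $\xi\in[0,1]^d$:
\begin{enumerate}
\item[(i)] if $\xi\notin U$, every coherent assessment on the premises with values $\xi$ on $X_1,\ldots,X_d$ is non-informative;
\item[(ii)] if $\xi\in U$, some such assessment forces $p(C|A)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
We first pass to a single inequality, by a sum-of-squares device similar to those in \cite{schaefer22}. Let the integer $\kappa\geq1$ bound the sum of the absolute values of the coefficients of each $\varphi_{ij}$. With new variables $\theta_j\in[0,1]$, put
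\begin{equation}\label{EQ:ONE}
F_i(\xi,\theta)=(\theta_1\cdots\theta_k)^2-\sum_{j=1}^k\big(\varphi_{ij}(\xi)-\kappa\theta_j\big)^2 .
\end{equation}
If $\varphi_{ij}(\xi)>0$ for all $j$, then $\theta_j=\varphi_{ij}(\xi)/\kappa$ makes $F_i$ positive. Conversely, $F_i>0$ implies $|\varphi_{ij}(\xi)-\kappa\theta_j|<\theta_1\cdots\theta_k\leq\kappa\theta_j$, and so $\varphi_{ij}(\xi)>0$ for all $j$. With further variables $\sigma_i\in[0,1]$, put $f=\sum_i\sigma_iF_i$. Then $\xi\in U$ if and only if $f(\xi,\theta,\sigma)>0$ for some $\theta$ and $\sigma$.

Next we bring $f$ into the form (\ref{EQ:FB}). Multiply a positive constant term by $\xi_1+(1-\xi_1)$. Rewrite each non-constant monomial with a negative coefficient by the identity
\begin{equation}\label{EQ:NEG}
-\zeta_1\cdots\zeta_n=-1+\sum_{i=1}^n\zeta_1\cdots\zeta_{i-1}(1-\zeta_i).
\end{equation}
This gives products of literals in $\xi,\theta,\sigma$ and a label $b$ with $f_b=f$, all of polynomial size. Apply Theorem~\ref{THM:ENC} with $W=W_A=\{w\}$ and $b(w)=b$, and distinguish the side premises belonging to the variables $\xi_1,\ldots,\xi_d$. \qed
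\end{proof}

\begin{corollary}\label{COR:TEST}
(i) If $D\subseteq[0,1]$ is not dense, and in particular if it is finite, then some informative transitivity pattern has no informative assessment with all values in $D$.
(ii) For every $d\geq1$ there is an informative transitivity pattern, of size polynomial in $d$, each of whose informative assessments has a value strictly between $0$ and $2^{-2^{d-1}}$.
\end{corollary}
\begin{proof}
For (i), let $U\subseteq[0,1]$ be a non-empty open interval with rational endpoints that misses $D$. For (ii), define $U$ by $0<2\xi_1<1$ and $0<\xi_{k+1}<\xi_k^2$ for $k<d$. \qed
\end{proof}

The class $\ER$ consists of the problems that reduce in polynomial time to the solvability, over the reals, of systems of polynomial equations and inequalities with integer coefficients. Equivalently, they are accepted in polynomial time by a machine without real constants that may guess real numbers and compute with them exactly \cite{schaefer22}. If the machine may also put binary queries to a satisfiability oracle, we obtain $\ER^{\NP}$ (see \cite{hamm25} for this oracle model). This class contains both $\ER$ and $\Sigma_2^p$. All reductions below are many-one.

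We use the theorem of Mn\"ev and Shor \cite{mnev88,shor91} in the following form (see \cite{matousek14}): given a clockwise or counterclockwise orientation for each triple of indices, it is $\ER$-hard to decide whether there are points in the plane with these orientations. Each orientation is a strict quadratic inequality, and any solution can be translated and scaled into the unit square. So it is $\ER$-hard to decide whether a system of strict quadratic inequalities has a solution in $[0,1]^d$.

\begin{theorem}\label{THM:TABLE}
Deciding whether an argument form given by its truth table is informative is $\ER$-complete. Hardness holds for transitivity patterns, even under the promise that either the pattern is non-informative or some coherent assessment forces $p(C|A)=1$.
\end{theorem}
\begin{proof}
Hardness follows by applying Theorem~\ref{THM:UNI} to a system of strict quadratic inequalities.

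By (F2), a form with $n$ premises is informative if and only if there are a coherent $\PP$ and $z\in\{0,1\}$ such that $(\PP,z)$ admits a Dutch book. The machine guesses $\PP$, $z$ and the Dutch book, and checks the gain in each relevant world.

To certify that $\PP$ is coherent, it guesses sets $\{1,\ldots,n\}=J_1\supsetneq\cdots\supsetneq J_{k+1}=\emptyset$ and measures $\lambda_i$ balanced for $J_i$, such that $J_{i+1}=\{j\in J_i:\lambda_i(H_j)=0\}$. If $\PP$ is coherent, these exist by (F1). Conversely, given a non-empty $J$, the measure $\lambda_i$ for the last $i$ with $J\subseteq J_i$ verifies (F1). \qed
\end{proof}

\begin{theorem}\label{THM:FORM}
Deciding whether an argument form is informative is $\ER^{\NP}$-complete when its events are given by propositional formulas and its worlds are all truth assignments. Hardness holds with the restrictions of Theorem~\ref{THM:TABLE}.
\end{theorem}
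\begin{proof}
\emph{Membership.} We adapt the preceding certificate. Each $\lambda_i$ can be chosen as a basic solution of the balance equations together with $\lambda_i(H_{J_i})=1$. It is then supported on at most $n+1$ worlds, which the machine guesses.

It remains to check the Dutch book, say on $J\subseteq\{0,\ldots,n\}$ with $p_0=z$. Its gain in a world of $H_J$ is a linear form, with coefficients $0$ and $1$, in the vector $\pi=(s_j(1-p_j),-s_jp_j)_{j\in J}$. Let $Q$ be the cone on which all these forms are nonpositive, and let $Q^-$ be the set on which all are negative. The cone $Q$ is generated by integer vectors of size polynomial in $n$, regardless of the number of forms \cite[Sect.~10.2]{schrijver86}. By Carath\'eodory's theorem, each $\pi\in Q$ is a combination $\sum_i\alpha_i\pi_i$ of at most $2n+2$ generators, with all $\alpha_i>0$. Whenever $\pi_i\in Q$ and $\alpha_i>0$ for all $i$, we have
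\[
\textstyle\sum_i\alpha_i\pi_i\in Q^-\iff\sum_i\pi_i\in Q^- .
\]
So the machine guesses the integer vectors $\pi_i$ and the reals $\alpha_i>0$, and checks that $\pi=\sum_i\alpha_i\pi_i$. The conditions $\pi_i\in Q$ and $\sum_i\pi_i\in Q^-$ are coNP conditions on binary data, and it checks them with the oracle.

\emph{Hardness.} Fix an $\ER^{\NP}$ machine and an input. A \emph{transcript} $\tau$ is a binary string, of a fixed polynomial length, listing oracle queries, their answers, and satisfying assignments for the positive answers. The input is accepted if and only if some $\tau$ has two properties:
\begin{enumerate}
\item[(a)] its answers and satisfying assignments are correct;
\item[(b)] for some real guess, the machine asks the queries in $\tau$ and, given the answers in $\tau$, accepts.
\end{enumerate}
Property (a) is in coNP and property (b) is in $\ER$. By the Mn\"ev--Shor theorem and (\ref{EQ:ONE}), we can compute from the input and $\tau$, in polynomial time, a polynomial $F^\tau$ that is positive somewhere on the unit cube if and only if (b) holds.

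Use one polynomial-size stock of variables $\xi_i,\theta_j$ for all $\tau$. Every monomial of $F^\tau$ has degree at most four or equals $(\theta_1\cdots\theta_k)^2$ for some $k$, so only polynomially many monomials can occur. By the rewriting in (\ref{EQ:NEG}), a single list $M_1,\ldots,M_R$ and a single $L$, of polynomial size, suffice to express every $F^\tau$ in the form (\ref{EQ:FB}).

Let a label $b$ consist of coefficient digits followed by a transcript $\tau$. Call it \emph{correct} if $\tau$ satisfies (a) and the digits are those computed for $F^\tau$. This is a coNP condition. By the Cook--Levin theorem, we can construct a formula $\psi(b,c)$ such that $b$ is correct if and only if $\psi(b,c)$ holds for all binary strings $c$ of the appropriate length. Take the pairs $(b,c)$ as special worlds, with label $b$, and let $W_A$ consist of those satisfying $\psi$. The pure labels are exactly the correct ones. By Theorem~\ref{THM:ENC}, some coherent assessment forces $p(C|A)=1$ if the input is accepted, and the pattern is non-informative otherwise.

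Finally, use propositional variables for $b$, $c$ and $C$, and for a binary selector. The selector either names one of the polynomially many non-special worlds or declares the world special; unused selector values are treated as $\omega_3$. This only splits worlds that the events do not distinguish, and every event now has a formula that can be written in polynomial time. \qed
\end{proof}

\section{Concluding remarks}

The question of which premises repair Transitivity has two different answers. For chains of logically independent terms, the repair is a loop, and it is visible at the level of defaults (Theorem~\ref{THM:CHAIN}). For arbitrary side premises not involving $C$, the repair is always existential import (Theorem~\ref{THM:PROP}), but deciding whether they can supply it is as hard as the existential theory of the reals. Corollary~\ref{COR:TEST} excludes finite sets of test values unconditionally. Theorem~\ref{THM:TABLE} excludes, unless $\NP=\ER$, every criterion that certifies informativeness by a witness checkable in time polynomial in the truth table.

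The hard patterns use compound events and an unbounded number of antecedents. We have not classified networks of terms in which the consequent of the conclusion is unreachable from its antecedent, as happens in the other syllogistic figures. Nor have we determined the complexity for a fixed number of distinct antecedents.

\end{document}
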